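# Random networks of identical neurons can approximate any flow in the mean-field limit, at every coupling above the critical one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory replaces a large random network of identical neurons by one Gaussian process, which is usually assumed to be stationary. We determine for which couplings this assumption is safe. The neurons consist of a stable linear filter and an odd saturating nonlinearity, such as tanh. They have independent zero-mean Gaussian couplings and receive independent stationary Gaussian inputs, and the network size is sent to infinity first. Below the critical coupling $g_c$, the statistics always become stationary. At every ratio $g/g_c>1$, they can instead follow any prescribed low-dimensional dynamics. Given a continuous vector field pointing into a $d$-dimensional cube and an accuracy, we construct one filter and one input spectrum, shared by all neurons. After a transient stimulus, the power of the network activity in $d$ frequency bands follows the vector field to that accuracy for all time. Collective memory and collective rhythms therefore require neither structured connectivity nor several cell types. The filters are high-dimensional and finely tuned, and the bands carry a small fraction of the total power.

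## I. Introduction

Randomly connected networks are the standard reference model for recurrent neural activity. When the couplings are independent and have zero mean, dynamical mean-field theory (DMFT) reduces such a network to a single unit driven by self-consistent Gaussian noise [1]. In the familiar picture, individual neurons fluctuate irregularly while population averages stay constant.

Muscinelli, Gerstner and Schwalger asked how the internal dynamics of neurons change this picture [2]. They extended DMFT to units with an arbitrary linear frequency response $\chi$ and found the critical coupling $g_c=1/\max|\chi|$. Assuming stationarity, they computed the network spectrum, which in their examples is a sharpened version of $|\chi|^2$. Related studies treat synaptic filtering [3], heterogeneous units [4] and delays [5].

Established routes to time-dependent population averages rely on additional structure. Mean couplings between populations can produce collective oscillations [6,7]. General dynamical systems can be approximated by designing the weights [8], by low-rank connectivity with several populations [9], or, over finite times, by fitting each neuron's bias to a given random matrix [10].

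This leaves open how much single-neuron properties can do when the network has no structure at all. We show that a single population of identical neurons, with a suitable filter and input spectrum, can approximate any finite-dimensional flow in its time-dependent power spectrum. This is possible at every $g/g_c>1$ and impossible when $g/g_c<1$. To our knowledge, even persistent nonstationarity had not been established for this model.

Two earlier ideas inform the construction. Hoppensteadt and Izhikevich used different frequencies to route interactions through a common medium, with an external forcing that imposes the connectivity [11]. Fiedler and Poláčik showed that a scalar feedback acting on many linear modes can generate complicated dynamics [12]. Here the scalar feedback is the population variance, and the external input is stationary. The main difficulty is to amplify this feedback without disturbing the gain that all frequencies share.

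Sections II and III introduce the model and its mean-field limit. Section IV states the main theorem, and section V constructs the neuron. The appendices contain the proofs.

## II. Microscopic model

A *filter* is a real function $h(t)=\mathbf c^Te^{\mathrm At}\mathbf b\,1_{t\ge0}$, where all eigenvalues of the matrix $\mathrm A$ have negative real part. Its frequency response is $\chi(\omega)=\int h(t)e^{-i\omega t}dt$. We consider $N$ neurons with the same filter:

$$x_i(t)=\zeta_i(t)+\int_{-t_0}^t h(t-s)\sum_{j=1}^NJ_{ij}\,\phi(x_j(s))\,ds .\tag{1}$$

The $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables. Throughout, $\phi$ is bounded, odd and concave on $[0,\infty)$, with $\phi'(0)=1$. It is therefore nondecreasing and 1-Lipschitz. Both tanh and the piecewise-linear function of [2] qualify. We write $g_c=1/\max_\omega|\chi(\omega)|$.

The $\zeta_i$ are independent copies of $\zeta=\bar\zeta+\zeta^\circ$ and are independent of $J$. The two terms are independent, centered, mean-square continuous Gaussian processes. The *drive* $\bar\zeta$ is stationary. The *preparation* $\zeta^\circ$ vanishes outside $[-t_0,0]$ and serves only to set the state at time zero.

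**Relation to multi-dimensional rate units.** For $t\ge0$, the network of [2] is Eq. (1) with $h(t)=[e^{\mathrm At}]^{11}$ and $\bar\zeta=h*I$, where $I$ is the external input. Any filter with $h(0)=1$ takes this form after a change of basis.

**Collective variables.** For a filter $\psi$, the *band power* of the network activity is

$$P^N_\psi(t)=\frac1N\sum_{i=1}^N\Big(\int_{-t_0}^t\psi(t-s)\,\phi(x_i(s))\,ds\Big)^2 .\tag{2}$$

## III. Mean-field theory

**General theory.** Without a stationarity assumption, the mean-field equations are

$$x(t)=\zeta(t)+\int_{-t_0}^th(t-s)\eta(s)\,ds,\qquad \langle\eta(t)\eta(s)\rangle=g^2\langle\phi(x(t))\phi(x(s))\rangle ,\tag{3}$$

where $\eta$ is centered, Gaussian and independent of $\zeta$. Define $P_\psi(t)$ by replacing the population average in Eq. (2) with the expectation over $x$. Limit theorems of the following kind are standard [7,13,14].

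**Proposition 1.** *Equation (3) has a solution such that, as $N\to\infty$,*

$$N^{-1}\sum_ix_i(t)x_i(s)\to\langle x(t)x(s)\rangle$$

*in probability for all $t,s$. Moreover, $P^N_\psi\to P_\psi$ in probability, uniformly on bounded time intervals.*

**Below the critical coupling.** A small-gain argument justifies the stationary theory.

**Theorem 1.** *Let $g<g_c$. For every filter and drive, $\langle x(t)x(t+\tau)\rangle$ converges exponentially fast as $t\to\infty$, uniformly in $\tau\ge0$. Every band power also converges. The limits do not depend on the preparation.*

Both statements are proved in appendix A.

## IV. Collective dynamics above the critical coupling

Let $\mathcal Q=[1,2]^d$, with the maximum norm. A vector field $f$ *points into* $\mathcal Q$ if $f_k>0$ on the face $u_k=1$ and $f_k<0$ on the face $u_k=2$, for each $k$.

**Theorem 2.** *Let $g>0$, $\rho>1$ and $\varepsilon>0$. Let $f:\mathcal Q\to\mathbb R^d$ be continuous and point into $\mathcal Q$. There exist a filter $h$ with $g/g_c=\rho$, a drive with rational power spectrum, and filters $\psi_1,\dots,\psi_d$ with the following property.*

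*For every $u^0\in\mathcal Q$, there are a preparation and a $C^1$ curve $u:[0,\infty)\to\mathcal Q$ such that $|u(0)-u^0|\le\varepsilon$ and, for all $t\ge0$,*

$$|\dot u(t)-f(u(t))|\le\varepsilon,\qquad |P_{\psi_k}(t)-u_k(t)|\le\varepsilon\quad(k=1,\dots,d).\tag{4}$$

*This property persists when $h$ is replaced by any filter sufficiently close to it in $L^1$.*

The neuron depends neither on $u^0$ nor on a time horizon. The variance of the drive can be taken arbitrarily close to the solution $q$ of $\langle\phi'(\sqrt q\,Z)\rangle=1/\rho$, where $Z$ is standard normal. This value tends to zero as $\rho\downarrow1$.

The last assertion of the theorem covers networks of exactly the form studied in [2]. For small $\varepsilon_1,\varepsilon_2>0$, the filter

$$\tilde h(t)=e^{-\varepsilon_1t}\big[h(t)+(1-h(0))e^{-t/\varepsilon_2}\big]$$

is close to $h$ in $L^1$ and satisfies $\tilde h(0)=1$. Its response $\tilde\chi$ has no real zero, except for finitely many values of $\varepsilon_1$. The drive is then produced by a stationary zero-mean Gaussian input with bounded spectral density $S_{\bar\zeta}/|\tilde\chi|^2$.

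**Corollary.** *At every ratio $g/g_c>1$, each of the following occurs in Eq. (3) for a suitable filter and drive.*

1. *Any given number of preparations confine one band power to pairwise disjoint intervals for all $t\ge0$.*
2. *Let $f$ be Lipschitz and point into $\mathcal Q$, and let $\mathcal A$ be an asymptotically stable compact invariant set, for example a strange attractor. The band powers stay forever within a prescribed distance of $\mathcal A$. On every time window of a prescribed length, they follow a true orbit to within that distance.*
3. *A band power oscillates forever without converging.*

*Proof.* For item 1, take $d=1$ and a field that points into the required number of disjoint closed intervals.

For item 2, Gronwall's inequality shows that on each window $[t,t+T]$ the curve $u$ stays within $\varepsilon Te^{T\operatorname{Lip}f}$ of the orbit through $u(t)$. Choose a small $r$, and then a large $T$, so that the flow carries the $r$-neighborhood of $\mathcal A$ into its $r/2$-neighborhood in time $T$. Take $u^0\in\mathcal A$ and $\varepsilon$ small, and iterate.

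Item 3 is item 2 for a stable limit cycle. ∎

## V. Construction of the neuron

We first realize $f$ with a circuit of multipliers, and then implement each multiplier by two resonances of the neuron. Write $E_\lambda(t)=\lambda e^{-\lambda t}1_{t\ge0}$.

**Circuits.** A *channel* $c$ has two distinct input indices $\mu_c,\mu_c'\in\mathbb Z^d\setminus\{0\}$ and two complex parameters $\gamma_c,\kappa_c$ with positive real parts. Its output index is $\nu_c=\mu_c-\mu'_c$. A *circuit* is a finite set of channels, evolving by

$$\dot m_c=-\gamma_cm_c+w_{\mu_c}\overline{w_{\mu'_c}},\qquad m_c(-t_0)=0,\tag{5}$$

$$w_\nu=V_\nu+U_\nu+e_\nu,\qquad V_\nu=\sum_{\nu_c=\nu}\kappa_cm_c+\sum_{\nu_c=-\nu}\overline{\kappa_cm_c}\qquad(\nu\neq0).\tag{6}$$

Here $U$ is a cue with finitely many nonzero components, and $e$ is an error. Replacing $\nu$ by $-\nu$ conjugates each quantity. Let $\mathbf e_k$ denote the unit vectors of $\mathbb Z^d$.

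**Lemma 1.** *Given $f$ and $\varepsilon$ as in Theorem 2, there are a circuit, positive constants $t_0,L,B,\delta_0$, and finitely many smooth cues supported in $(-t_0,0)$ with the following properties.*

*For each $k$, the circuit contains a channel with inputs $(\mathbf e_k,-\mathbf e_k)$ and $\gamma_c=\kappa_c=L$.*

*For each $u^0\in\mathcal Q$, one of the cues has this effect. If $e$ is continuous and $|e_\nu|\le\delta_0$ on $[-t_0,t_1]$, then $|w_\nu|\le B$ there. On $[0,t_1]$, the curve $u_k=|V_{\mathbf e_k}|^2$ lies in $\mathcal Q$ and satisfies*

$$|u(0)-u^0|\le\varepsilon,\qquad|\dot u-f(u)|\le\varepsilon,\qquad\big|E_L*|w_{\mathbf e_k}|^2-u_k\big|\le\varepsilon/2 .$$

The proof is in appendix B.

**Operating point.** Rescaling $h$, we may take $g=1$. Let $F(q,q',y)=\langle\phi(X)\phi(X')\rangle$ for a centered Gaussian pair with variances $q,q'$ and covariance $y$. This function is continuous, smooth for $y^2<qq'$, and odd in $y$. Gaussian integration by parts gives

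$$\partial_yF(q,q',0)=\alpha(q)\alpha(q'),\qquad \alpha(q)=\langle\phi'(\sqrt q\,Z)\rangle .$$

The derivative $\phi'$ is nonconstant and nonincreasing in $|x|$, so

$$\alpha'(q)=\frac1{2q}\big\langle\phi'(\sqrt q\,Z)(Z^2-1)\big\rangle<0 .$$

Thus $\alpha$ decreases from $1$ to $0$ on $(0,\infty)$.

Fix $q_0>0$, and abbreviate $\alpha=\alpha(q_0)$ and $\alpha'=\alpha'(q_0)$. Put

$$\Gamma(\sigma)=\partial_yF(q_0,q_0,q_0\sigma/2),\qquad \tilde\alpha=\sqrt{\Gamma(1)},\qquad \kappa_0=\alpha'^2(\alpha^{-2}-\tilde\alpha^{-2}).$$

The Hermite expansion writes $F(q_0,q_0,\cdot)$ as a power series with nonnegative coefficients, and $\phi$ is nonlinear. Hence $\Gamma$ increases strictly from $\alpha^2$ to $\tilde\alpha^2$ on $[0,1]$, and $\kappa_0>0$.

**Frequencies.** Suppose that the circuit has $m$ channels. Embed $\mathbb Z^d$ in $\mathbb Z^{d+m}$, and assign one of the new unit vectors $p_c$ to each channel. We call the elements of $\mathcal P=\{\pm p_c\}$ *pumps*. Choose $\boldsymbol\omega\in\mathbb R^{d+m}$ with rationally independent entries, and set $\theta(t)=\Omega\boldsymbol\omega t$.

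Channel $c$ has two *lines*, both with pump $p_c$:

| line $\ell$ | $\gamma_\ell$ | $\gamma'_\ell$ |
|---|---|---|
| $p_c+\mu_c$ | $\gamma_c/2$ | $\kappa_0/\kappa_c$ |
| $p_c+\mu'_c$ | $\bar\gamma_c/2$ | $\kappa_0/\bar\kappa_c$ |

Their negatives are lines with pump $-p_c$.

**Filter.** Choose distinct phases $\vartheta_c\in(0,\pi)$. The parameters $n,\Lambda,\Omega$ will be taken large, in this order. For the two lines of channel $c$, put

$$a_\ell=\alpha^{-1}e^{i\vartheta_c-\gamma_\ell/n^3},\qquad b_\ell=\tilde\alpha^{-1}e^{i\vartheta_c-\gamma'_\ell/n^3},\qquad\lambda=(1-\alpha/\tilde\alpha)n^3 .$$

For a negative line, conjugate all parameters. The neuron is

$$h(t)=\sum_\ell K_\ell(t)e^{i\ell\cdot\theta(t)},\qquad K_\ell=b_\ell E_{\Lambda^2}+(a_\ell-b_\ell)\,E_{\Lambda^2}*E_\lambda .\tag{7}$$

It has a realization with eight real variables per channel. For the line $\ell=p_c+\mathbf e_k$ of the channel singled out in Lemma 1, we set

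$$\psi_k(t)=2n^2\operatorname{Re}\big(K_\ell(t)e^{i\ell\cdot\theta(t)}\big).$$

**Drive and preparation.** The drive has variance $q_0$ and autocorrelation

$$\Big(\frac{q_0}2-\frac{2m}{n^2}\Big)e^{-\Omega|\tau|}+\frac{q_0}2e^{-\Lambda|\tau|}+\frac{e^{-|\tau|}}{n^2}\sum_{p\in\mathcal P}e^{ip\cdot\theta(\tau)} .\tag{8}$$

Given a cue, put $U_0=\sum_{\nu\ne0}|U_\nu|$ and

$$\zeta^\circ(t)=n^{-2}\Big(\sum_\nu U_\nu(t)e^{i\nu\cdot\theta(t)}\Big)^{1/2}\Xi(t).$$

The sum is nonnegative, and $\Xi$ is an independent Gaussian process with autocorrelation $e^{-\Omega|\tau|}$.

**Mechanism.** Suppose that the population variance oscillates with Fourier amplitudes $n^{-4}w_\nu$. This modulates the mean gain and creates sidebands of power $n^{-10}$ around each pump. The narrow part of each resonance is tuned just below instability and amplifies this power by $n^3$. The fluctuations of rate $\Lambda$ then scatter it into the broad part of the resonance, which amplifies it by another factor $n^3$. Almost none scatters back into the narrow part.

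The two sidebands of a channel now have power $n^{-4}$, and their beat feeds the variance at index $\nu_c$. This closes the loop of Eqs. (5) and (6). The distinct phases $\vartheta_c$ prevent beats between different channels from being amplified in the same way.

Each stage lies at distance $n^{-3}$ from instability, so the modulation $n^{-4}$ is too small to detune it. This is the reason for using two stages. Appendices C and D prove these statements.

## VI. Discussion

We have shown that the critical coupling of [2] separates two regimes of what single neurons can do to an unstructured network. Below it, every neuron of the form (1) leads to stationary statistics that forget their preparation. Above it, a suitable neuron and input spectrum give approximately any finite-dimensional collective dynamics.

The stationary equations depend on the neuron only through $|\chi|^2$. In our construction, the signs of the collective interactions are stored in the phase of $\chi$, which those equations do not contain.

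The result has several limitations. The input spectrum is designed together with the neuron. The admissible filters contain an open set, but it is small, and the collective signals are weak, although their size does not depend on $N$. Equation (4) gives an approximate solution for all time, not closeness to one fixed orbit for all time. We use a preparation and do not claim that the stationary state is unstable. Nothing here contradicts the findings of [2] for neurons with one adaptation variable.

### Extensions and generalizations

It remains open whether the same behavior occurs with white input or with no input. We also do not know how many internal variables are needed for persistent nonstationarity. Finally, Proposition 1 transfers Eq. (4) to large finite networks on any fixed time horizon, but it gives no rate at which the lifetime of the collective dynamics grows with $N$.

## Appendix A: Mean-field limit and relaxation below $g_c$

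**Proof of Proposition 1.** Take a probability space with separable $L^2$ that carries $\zeta$ and an independent infinite-dimensional Gaussian Hilbert space $\mathcal H$. Choose a linear isometry $\mathsf J:L^2\to\mathcal H$. Picard iteration solves

$$x=\zeta+g\,h*\mathsf J\phi(x)\qquad(t\ge-t_0),$$

and $\eta=g\mathsf J\phi(x)$ satisfies Eq. (3).

In this equation and in Eq. (1), replace $\phi(x(s))$ by its value at the preceding point of a time grid. On bounded intervals, Gronwall's inequality shows that the mean-square error vanishes with the mesh. For Eq. (1) this holds uniformly in $N$ on the event $\|J\|\le3g$, whose probability tends to one.

For a fixed grid we use the Netsor master theorem [14], in the following form. Start from finitely many vectors whose rows are i.i.d. Gaussian and independent of $J$. Form $\eta^k=JG_k$ successively, where $G_k$ is a polynomially bounded function applied coordinatewise to the preceding vectors. Then empirical averages of polynomially bounded functions converge to Gaussian expectations. In the limit, the $\eta^k$ are centered, independent of the initial variables, and have covariances $g^2\langle G_kG_l\rangle$.

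This is the law of the discretized mean-field solution. Letting the mesh vanish gives convergence of the two-time averages of $x$ and of $\phi(x)$. It also shows that the law of $x$ does not depend on $\mathsf J$. Bounded convergence gives $P_\psi^N(t)\to P_\psi(t)$. The convergence is locally uniform because these functions share a Lipschitz constant. ∎

**Proof of Theorem 1.** Choose $\varkappa>0$ such that $|h(t)|\le Ce^{-2\varkappa t}$ and the Fourier transform of $g\,e^{\varkappa t}h(t)$ has supremum $\vartheta<1$.

Realize two preparations, possibly with different $t_0$, using the same $\bar\zeta$ and $\mathsf J$. Let $\Delta$ be the difference of the solutions. Since $\phi$ is bounded, negative times contribute at most $Ce^{-2\varkappa t}$ to $\|\Delta(t)\|_{L^2}$. In the norm

$$\|\Delta\|_T^2=\int_0^Te^{2\varkappa t}\langle\Delta(t)^2\rangle\,dt,$$

Plancherel's theorem gives $\|\Delta\|_T\le\vartheta\|\Delta\|_T+C$. Thus $\|\Delta\|_T$ is bounded independently of $T$. The Cauchy–Schwarz inequality in the convolution then gives $\|\Delta(t)\|_{L^2}\le Ce^{-\varkappa t}$, with $C$ independent of the preparations.

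A forward time shift of a solution has the law of a solution with another preparation. The two-time averages of $x$ and $\phi(x)$ are therefore Cauchy as $t\to\infty$, at an exponential rate. Their limits are independent of the preparation. Integrating against $\psi$ in both times gives the claim for band powers. ∎

## Appendix B: Realizing a vector field with multipliers

We prove Lemma 1. We may assume that $\varepsilon$ is smaller than $|f_k|$ on the faces $u_k\in\{1,2\}$. By the Stone–Weierstrass theorem, there are real polynomials

$$G_k(u)=\sum_{\mu\in\mathbb N_0^d,\ 1\le|\mu|_1\le D}a_{k\mu}u^{2\mu}$$

such that $|2u_k(u_k^2G_k(u)-1)-f_k(u)|\le\varepsilon/2$ on $\mathcal Q$.

**The circuit.** A *multiplier* of gain $a>0$ is a channel with $\gamma_c=L$ and $\kappa_c=aL$. A multiplier of gain $a<0$ is a pair of channels with the same inputs and

$$\gamma_c=Le^{\mp i\pi/3},\qquad\kappa_c=|a|Le^{\pm i\pi/3}.$$

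In both cases the ratios $\kappa_c/\gamma_c$ sum to $a$. Multipliers of gain zero are omitted.

For each $k$, include a slow channel with inputs $(3\mathbf e_k,2\mathbf e_k)$ and $\gamma_c=\kappa_c=1$. Call its state $z_k=V_{\mathbf e_k}$. Then add the following multipliers.

| inputs | output | gain | range |
|---|---|---|---|
| $(\mathbf e_k,-\mathbf e_k)$ | $2\mathbf e_k$ | $1$ | all $k$ |
| $(2\mu-2\mathbf e_j,-2\mathbf e_j)$ | $2\mu$ | $1$ | $2\le\lvert\mu\rvert_1\le D+1$, one $j$ with $\mu_j>0$ |
| $(2\mu+2\mathbf e_k,-\mathbf e_k)$ | $2\mu+3\mathbf e_k$ | $1$ | $1\le\lvert\mu\rvert_1\le D$, all $k$ |
| $(2\mu+3\mathbf e_k,2\mu)$ | $3\mathbf e_k$ | $a_{k\mu}$ | $1\le\lvert\mu\rvert_1\le D$, all $k$ |

Given $z$, the multipliers form an acyclic graph. Their outputs $o_c=\kappa_cm_c$ obey

$$\dot o_c=\gamma_c\big(-o_c+(\kappa_c/\gamma_c)\,w_{\mu_c}\overline{w_{\mu_c'}}\big),\qquad|\gamma_c|=L,\quad\operatorname{Re}\gamma_c\ge L/2 .$$

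For frozen $z$ and $U=e=0$, the equilibrium $o_c^*(z)$ is a polynomial in $z,\bar z$ that does not depend on $L$. At this equilibrium, $V_\nu=z^\nu$ in the first three rows, and $V_{3\mathbf e_k}=z_k^3G_k(u)$ with $u_k=|z_k|^2$. We treat $E_L*|w_{\mathbf e_k}|^2$ as one more output of this kind, with equilibrium $u_k$.

**Positive times.** It suffices to treat $u^0$ in a finite $\varepsilon/2$-net of interior points. Put $z^0_k=\sqrt{u^0_k}$. Suppose that $|e_\nu|\le1/L$ and that, at time zero,

$$|z-z^0|<1/L,\qquad|o_c-o^*_c(z)|<1/L .\tag{B1}$$

While $u\in\mathcal Q$, induction along the graph bounds every $o_c$, and hence $\dot z$, independently of $L$. A second induction gives $|o_c-o_c^*(z)|\le C/L$. Therefore

$$\dot z_k=-z_k+z_k^3\bar z_k^2G_k(u)+O(1/L),$$

$$\dot u_k=2u_k\big(u_k^2G_k(u)-1\big)+O(1/L).$$

For large $L$ this gives the stated estimates. Since $f$ points inward by more than $\varepsilon$, the curve never reaches the boundary of $\mathcal Q$.

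**The cue.** With $e=0$, hold the inputs at constant values: $w_{3\mathbf e_k}=1/z^0_k$, and $w_\nu=(z^0)^\nu$ for the other nonnegative indices in use. Then $z\to z^0$ and $o_c\to o_c^*(z^0)$, so (B1) holds after a sufficiently long time $t_0$.

The bounded cue $U=w-V$ produces this trajectory. Approximate it, boundedly and in $L^1$, by a smooth cue supported in $(-t_0,0)$. By continuous dependence, boundedness and (B1) persist under this approximation and under errors of size $\delta_0\le1/L$ small enough. ∎

## Appendix C: Averaging over the carrier frequencies

Consider Eq. (3) for the neuron of section V. Define the envelopes and their covariances by

$$X_\ell(t)=\int_{-t_0}^tK_\ell(t-s)e^{-i\ell\cdot\theta(s)}\eta(s)\,ds,\qquad R_{\ell\ell'}(t,s)=\big\langle X_\ell(t)\overline{X_{\ell'}(s)}\big\rangle .$$

Both are zero before $-t_0$. Then $x=\zeta+\sum_\ell X_\ell e^{i\ell\cdot\theta(t)}$. For $\xi\in\mathbb Z^{d+m}$, put

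$$w_\xi(t)=U_\xi(t)+n^4\sum_{\ell-\ell'=\xi}R_{\ell\ell'}(t,t),\tag{C1}$$

where $U_\xi=0$ outside $\mathbb Z^d$.

For free angles $\theta,\theta'$ on the torus, define

$$v=n^{-4}\sum_\xi w_\xi(t)e^{i\xi\cdot\theta},\qquad v'=n^{-4}\sum_\xi w_\xi(s)e^{i\xi\cdot\theta'},\qquad\sigma=e^{-\Lambda|t-s|},$$

$$\Pi=n^{-2}e^{-|t-s|}\sum_{p\in\mathcal P}e^{ip\cdot(\theta-\theta')},\qquad r=\sum_{\ell,\ell'}R_{\ell\ell'}(t,s)e^{i\ell\cdot\theta-i\ell'\cdot\theta'} .$$

With normalized Haar measure, set

$$\mathcal N_{\ell\ell'}(t,s)=\iint F\Big(q_0+v,\ q_0+v',\ \frac{q_0\sigma}2+\Pi+r\Big)e^{-i\ell\cdot\theta+i\ell'\cdot\theta'}\,d\theta\,d\theta'\tag{C2}$$

for $t,s\ge-t_0$, and $\mathcal N=0$ otherwise. Finally, let

$$(\mathcal KY)_{\ell\ell'}(t,s)=\iint K_\ell(t-t')\overline{K_{\ell'}(s-s')}\,Y_{\ell\ell'}(t',s')\,dt'ds' .$$

**Lemma 2.** *For fixed $n$ and $\Lambda$, we have $\sup_{t,s}|R-\mathcal K\mathcal N|\to0$ as $\Omega\to\infty$. If Eq. (3) is solved with another filter $\tilde h$, with the same definitions of $X_\ell$, $\mathcal K$ and $\mathcal N$, the error increases by at most $C\|\tilde h-h\|_1$.*

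*Proof.* Since $\phi$ is bounded, $\eta$ is bounded in $L^2$. The kernels $K_\ell$ are integrable and have bounded variation. Thus $R$ is bounded and Lipschitz, uniformly in time and in $\Omega$.

The arguments of $F$ in Eq. (C2) are always the variances and covariance of a Gaussian pair. They range over a compact set independent of $\Omega$. The resulting function of $(t,s,\theta,\theta')$ therefore has a modulus of continuity independent of $\Omega$.

At $\theta=\theta(t)$ and $\theta'=\theta(s)$, these arguments are the actual variances and covariance of $x(t),x(s)$, except for a term $O(e^{-\Omega|t-s|})$ in the covariance. The effect of that term vanishes on integration against the kernels.

Partition the two integration times into small squares, and freeze the arguments $(t,s)$ on each. Weyl's equidistribution theorem replaces the time average on a square by the two torus averages. It applies uniformly to the position of the square and to any bounded equicontinuous family of functions. Sum over the squares using the exponential decay of the kernels. Letting $\Omega\to\infty$ and then the mesh tend to zero proves the first claim.

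Replacing $h$ by $\tilde h$ adds a term of $L^2$ norm at most $C\|\tilde h-h\|_1$ to the representation of $x$. Since $\phi$ is bounded and Lipschitz, the second claim follows. ∎

## Appendix D: Two-stage amplification and proof of Theorem 2

Let $m_c$ solve Eq. (5), driven by the functions $w$ of Eq. (C1). For $\xi\ne0$, define $e_\xi=w_\xi-V_\xi-U_\xi$, with $V_\xi=0$ outside $\mathbb Z^d$. The circuit equations then hold by definition. We must show that $e$ stays small for all time.

Constants $C,\varkappa>0$ depend only on $\phi$, $q_0$ and the objects in Lemma 1. Constants $C'$ may also depend on the number $B'$ introduced below. The symbol $o(1)$ denotes a term that, for fixed $n$, is uniformly as small as desired when first $\Lambda$ and then $\Omega$ are large. Matrix estimates are entrywise.

### 1. A weighted contraction

Let $K^+_\ell\ge|K_\ell|$ be obtained by replacing the two coefficients in Eq. (7) with their moduli. Let $\mathcal K^+$ be the corresponding operator.

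The ratio $\beta_\ell=b_\ell/a_\ell$ equals $\alpha/\tilde\alpha+O(n^{-3})$. Since $0<\alpha/\tilde\alpha<1$, we have $|\beta_\ell|+|1-\beta_\ell|=1+O(n^{-6})$. For large $n$, it follows that

$$\alpha\|K_\ell^+\|_1\le1-\varkappa n^{-3},\qquad\tilde\alpha|b_\ell|\le1-\varkappa n^{-3}.\tag{D1}$$

Suppose that $|Y|\le C_n\sigma$ and that $Y$ has Lipschitz constant at most $C_n\Lambda$, with $C_n$ independent of $\Lambda$ and $\Omega$. Convolution with $E_{\Lambda^2}$ changes $Y$ by $O_n(1/\Lambda)$. Convolution with $E_\lambda$ in either time reduces it to $O_n(1/\Lambda)$. Hence

$$(\mathcal KY)_{\ell\ell'}=b_\ell\bar b_{\ell'}Y_{\ell\ell'}+o(1).\tag{D2}$$

The same holds for $\mathcal K^+$, with $|b_\ell b_{\ell'}|$.

Write $\Gamma=\Gamma(\sigma)$. Using $\Gamma\le\alpha^2+C\sigma$ and $\Gamma\le\tilde\alpha^2$, we obtain

$$\mathcal K^+\Gamma\le1-\varkappa n^{-3}+C_1\sigma+o(1),\qquad\mathcal K^+(\Gamma\sigma)\le(1-\varkappa n^{-3})\sigma+o(1).$$

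The weight $W=1+(2C_1/\varkappa)n^3\sigma$ therefore satisfies $\mathcal K^+(\Gamma W)\le(1-\varkappa n^{-3}/2)W$.

For a final time $t_1$, put $\|Y\|=\sup_{t,s\le t_1}|Y|/W$. In this norm, $\mathcal K$ is bounded by a constant, and every bounded $Y$ satisfies

$$\|Y\|\le Cn^3\,\|Y-\mathcal K(\Gamma Y)\| .\tag{D3}$$

The constant does not depend on $t_1$.

### 2. Expansion of the nonlinearity

Fix $\delta\le\min(\delta_0,1)$ and $B'$, to be chosen later. Suppose that up to time $t_1$,

$$|e_\xi|\le\delta\quad(\xi\ne0),\qquad\|R\|\le B'n^{-7}.\tag{D4}$$

By Lemma 1, $|w_\xi|\le C$ for $\xi\ne0$, and $V_\xi+U_\xi$ has Lipschitz constant at most $C$. Also

$$|v|+|v'|+|r|\le C'n^{-4},\qquad|r|\le C'n^{-7}W,\qquad|\Pi|\le Cn^{-2}.$$

For large $n$, the arguments in Eq. (C2) thus lie in a fixed compact set on which $F$ is smooth. Write $\mathcal F(v,v',y)=F(q_0+v,q_0+v',y)$ and $y=q_0\sigma/2+\Pi$.

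First, Taylor's formula gives, for a bounded function $\Gamma_1$,

$$\mathcal F(v,v',y+r)-\mathcal F(v,v',y)=r\big[\Gamma(\sigma)+\Gamma_1(\sigma)\Pi+O(C'n^{-4})\big].$$

The term $r\Pi$ contributes nothing to Eq. (C2). Indeed, the last $m$ coordinates of each of its $\theta$-frequencies have even sum, whereas for a line that sum is $\pm1$.

Second, every line has a nonzero component in $\mathbb Z^d$. Each of $\mathcal F(0,v',y)$, $\mathcal F(v,0,y)$ and $\mathcal F(0,0,y)$ is independent of the first $d$ coordinates of $\theta$ or of $\theta'$. These terms also contribute nothing. We may therefore replace $\mathcal F(v,v',y)$ by its mixed difference

$$\int_0^v\!\!\int_0^{v'}\partial_1\partial_2\mathcal F(a,a',y)\,da'\,da=vv'y\big[\alpha'^2+O(|v|+|v'|+|y|)\big].$$

Here we used $F(q,q',0)=0$ and the formula for $\partial_yF(q,q',0)$. The right side equals $\alpha'^2vv'\Pi$ up to an error $C'n^{-8}(\sigma+n^{-4})$.

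Both remainders are at most $C'n^{-11}W$. Lemma 2 now yields

$$\|R-\mathcal K(\Gamma R+S)\|\le C'n^{-11}+o(1),\tag{D5}$$

where

$$S_{\ell\ell'}(t,s)=\alpha'^2n^{-10}e^{-|t-s|}\sum_{p\in\mathcal P}w_{\ell-p}(t)\overline{w_{\ell'-p}(s)} .$$

Since $\ell-p\ne0$, we have $|S|\le Cn^{-10}$, with a constant independent of $B'$.

### 3. The broad resonance

Let

$$M=\alpha^{-2}\sum_{j\ge1}(\alpha^2\mathcal K)^jS .$$

By Eq. (D1), the series converges and $|M|\le Cn^{-7}$. It satisfies $M=\mathcal K(\alpha^2M+S)$.

In the expansion of $K_\ell^{*j}$, only the term $b_\ell^jE_{\Lambda^2}^{*j}$ contains no factor $E_\lambda$. Call it the *direct term*. Split $M=M^{\rm d}+M^{\rm s}$, where $M^{\rm d}$ collects the contributions with a direct term in at least one time variable. Since $\alpha|b_\ell|\le\alpha/\tilde\alpha<1$, we have $|M^{\rm d}|\le Cn^{-10}$. The remainder $M^{\rm s}$ is smoothed by $E_\lambda$ in both times, so its Lipschitz constant is bounded independently of $\Lambda$ and $\Omega$.

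For each entry, write $b=b_\ell\bar b_{\ell'}$ and define

$$H(\sigma)=\frac{b(\Gamma-\alpha^2)}{1-b\Gamma},\qquad R^*=M+HM^{\rm s}.$$

Then $|H|\le Cn^3\sigma$, and hence $\|R^*\|\le C_*n^{-7}$ with $C_*$ independent of $B'$.

Since $\Gamma-\alpha^2+\Gamma H=H/b$,

$$\mathcal K(\Gamma R^*+S)-R^*=\mathcal K\big((\Gamma-\alpha^2)M^{\rm d}\big)+\big[b^{-1}\mathcal K(HM^{\rm s})-HM^{\rm s}\big].$$

The first term has norm at most $Cn^{-13}$. The bracket is $o(1)$ by Eq. (D2). Comparing with Eq. (D5) and applying Eq. (D3) gives

$$\|R-R^*\|\le C'n^{-8}+o(1).\tag{D6}$$

At equal times, $W\le Cn^3$, so

$$R_{\ell\ell'}(t,t)=H(1)M_{\ell\ell'}(t,t)+O(C'n^{-5})+o(1).\tag{D7}$$

If the two lines have different pumps, their phases $\pm\vartheta_c$ differ modulo $2\pi$. Then $H(1)=O(1)$, and

$$n^4R_{\ell\ell'}(t,t)=O(C'/n)+o(1).\tag{D8}$$

If they have the same pump, the phases cancel and

$$H(1)=n^3\,\frac{1-\alpha^2/\tilde\alpha^2}{\gamma'_\ell+\bar\gamma'_{\ell'}}+O(1).\tag{D9}$$

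### 4. The narrow resonance

Let $\ell,\ell'$ have the same pump, and put $\gamma=\gamma_\ell+\bar\gamma_{\ell'}$. For bounded functions $G_1,G_2$ on $[0,\infty)$, define

$$Q_n(G_1,G_2)=n^{-3}\sum_{j\ge1}\iint(\alpha K_\ell)^{*j}(s)\,(\alpha\bar K_{\ell'})^{*j}(s')\,e^{-|s-s'|}G_1(s)G_2(s')\,ds\,ds',$$

$$Q(G_1,G_2)=\int_0^\infty e^{-\gamma s}G_1(s)G_2(s)\,ds .$$

Both forms are bounded by $C\|G_1\|_\infty\|G_2\|_\infty$.

**Lemma 3.** *If both functions are bounded by $C$ and at least one has Lipschitz constant at most $C$, then $Q_n-Q=O(n^{-3/2})+o(1)$.*

*Proof.* By symmetry, let $G_2$ be the Lipschitz function. For $\Lambda\ge n^3$, the probability density proportional to $K_\ell^+$ has mean $n^{-3}+O(n^{-6})$ and variance $O(n^{-6})$. Under the two $j$-fold convolutions, the mean of $|s-s'|$ is thus at most $C(\sqrt j\,n^{-3}+jn^{-6})$. By Eq. (D1), replacing $e^{-|s-s'|}G_2(s')$ by $G_2(s)$ changes $Q_n$ by $O(n^{-3/2})$.

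We can now integrate over $s'$. What remains is the integral of $G_1G_2$ against

$$n^{-3}\sum_{j\ge1}E_{\Lambda^2}^{*j}*\mathfrak m^{*j},\qquad\mathfrak m=z\big(\beta_\ell\,\boldsymbol\delta+(1-\beta_\ell)E_\lambda\big),\qquad z=e^{-\gamma/n^3},$$

where $\boldsymbol\delta$ is the point mass at zero.

The direct terms have total mass $O(n^{-3})$. In the other terms, removing $E_{\Lambda^2}^{*j}$ changes the sum by $o(1)$ in $L^1$. Summing a geometric series of Laplace transforms gives

$$\sum_{j\ge0}\mathfrak m^{*j}=\frac{\boldsymbol\delta+(\lambda-\gamma_n)e^{-\gamma_ns}\,ds}{1-z\beta_\ell},\qquad\gamma_n=\frac{\lambda(1-z)}{1-z\beta_\ell}.$$

By the choice of $\lambda$, we have $\gamma_n=\gamma+O(n^{-3})$ and $n^{-3}\lambda/(1-z\beta_\ell)=1+O(n^{-3})$. After multiplication by $n^{-3}$, this measure is within $O(n^{-3})$ of $e^{-\gamma s}ds$ in total variation. ∎

By definition,

$$M_{\ell\ell'}(t,t)=\frac{\alpha'^2}{\alpha^2}\,n^{-7}\sum_{p\in\mathcal P}Q_n\big(w_{\ell-p}(t-\cdot),\ \overline{w_{\ell'-p}(t-\cdot)}\big).$$

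If $p$ is not the common pump, both indices lie outside $\mathbb Z^d$. Both arguments are then errors $e$, and the term is $O(\delta^2)$.

For the common pump $p$, write each $w$ as $(V+U)+e$. Lemma 3 applies to three of the four resulting terms. The fourth is $O(\delta^2)$ in both forms. Together with Eqs. (D7) and (D9), this gives

$$n^4R_{\ell\ell'}(t,t)=\frac{\kappa_0}{\gamma'_\ell+\bar\gamma'_{\ell'}}\int_0^\infty e^{-\gamma s}\big(w_{\ell-p}\overline{w_{\ell'-p}}\big)(t-s)\,ds+O(\delta^2+C'/n)+o(1).\tag{D10}$$

### 5. Closing the estimates

For $\ell=p_c+\mu_c$ and $\ell'=p_c+\mu_c'$, the main term of Eq. (D10) is $\kappa_cm_c/2$. The pair $(-\ell',-\ell)$ contributes the same amount to Eq. (C1), and the reversed pairs contribute its conjugate at index $-\nu_c$. Pairs with $\ell=\ell'$ affect only $w_0$. All other pairs are covered by Eq. (D8). With Eq. (D6), we conclude that (D4) implies

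$$|e_\xi|\le C\delta^2+C'/n+o(1)\quad(\xi\neq0),\qquad\|R\|\le C_*n^{-7}+C'n^{-8}+o(1).$$

Choose $B'=2C_*$, and choose $\delta$ with $C\delta<1/4$. Then take $n$, $\Lambda$ and $\Omega$ successively large. Both inequalities in (D4) improve strictly, and none of these choices depends on $t_1$.

The quantities in (D4) vanish at $t_1=-t_0$ and depend continuously on $t_1$. Hence (D4) holds for all time, and Lemma 1 applies for all time.

For the line $\ell$ that defines $\psi_k$, Eq. (3) gives

$$P_{\psi_k}(t)=2n^4R_{\ell\ell}(t,t)+2n^4\operatorname{Re}\big(R_{\ell,-\ell}(t,t)e^{2i\ell\cdot\theta(t)}\big).$$

By Eqs. (D8) and (D10), this equals $E_L*|w_{\mathbf e_k}|^2+O(\delta^2+C'/n)+o(1)$. We choose the parameters so that this error is also below $\varepsilon/2$. Lemma 1 then gives Eq. (4).

The mean-field dynamics entered the estimates only through Lemma 2. The conclusion therefore persists under small $L^1$ changes of $h$.

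### 6. The value of $g/g_c$

Equation (7) gives $\chi(\omega)=\sum_\ell\hat K_\ell(\omega-\Omega\,\ell\cdot\boldsymbol\omega)$. The peaks separate as $\Omega\to\infty$, so

$$\max|\chi|=\max_\ell\max|\hat K_\ell|+o(1).$$

Each $\max|\hat K_\ell|$ lies between $|a_\ell|$ and $\|K_\ell^+\|_1$. Thus

$$g/g_c=\max|\chi|=1/\alpha(q_0)+O(n^{-3})+o(1).$$

Choose an arbitrarily short interval $[q_-,q_+]$ with $1/\alpha(q_-)<\rho<1/\alpha(q_+)$. All preceding estimates are uniform for $q_0$ in this interval, so the same $\delta,n,\Lambda,\Omega$ serve throughout it. The quantity $\max|\chi|$ is continuous in $q_0$, and for large parameters it lies on opposite sides of $\rho$ at the two endpoints. Some $q_0$ therefore gives $g/g_c=\rho$ exactly. This completes the proof of Theorem 2. ∎

## References

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, *Chaos in random neural networks*, Phys. Rev. Lett. **61**, 259 (1988).

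[2] S. P. Muscinelli, W. Gerstner and T. Schwalger, *How single neuron properties shape chaotic dynamics and signal transmission in random neural networks*, arXiv:1812.06925.

[3] M. Beiran and S. Ostojic, *Contrasting the effects of adaptation and synaptic filtering on the timescales of dynamics in recurrent networks*, arXiv:1812.06919.

[4] F. Tomita and J. Teramae, *Dynamical mean-field theory for a highly heterogeneous neural population*, arXiv:2412.10062.

[5] C. Bimbard, E. Ledoux and S. Ostojic, *Instability to a heterogeneous oscillatory state in randomly connected recurrent networks with delayed interactions*, arXiv:1605.07977.

[6] G. Hermann and J. Touboul, *Heterogeneous connections induce oscillations in large scale networks*, arXiv:1209.2599.

[7] T. Cabana and J. Touboul, *Large deviations, dynamics and phase transitions in large stochastic heterogeneous neural networks*, arXiv:1302.6951.

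[8] K. Funahashi and Y. Nakamura, *Approximation of dynamical systems by continuous time recurrent neural networks*, Neural Networks **6**, 801 (1993).

[9] M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe and S. Ostojic, *Shaping dynamics with multiple populations in low-rank recurrent networks*, arXiv:2007.02062.

[10] E. Williams, A. Payeur, A. H.-W. Ryoo, T. Jiralerspong, M. G. Perich, L. Mazzucato and G. Lajoie, *Expressivity of neural networks with random weights and learned biases*, arXiv:2407.00957.

[11] F. C. Hoppensteadt and E. M. Izhikevich, *Oscillatory neurocomputers with dynamic connectivity*, Phys. Rev. Lett. **82**, 2983 (1999).

[12] B. Fiedler and P. Poláčik, *Complicated dynamics of scalar reaction diffusion equations with a nonlocal term*, Proc. Roy. Soc. Edinburgh A **115**, 167 (1990).

[13] G. Ben Arous and A. Guionnet, *Large deviations for Langevin spin glass dynamics*, Probab. Theory Relat. Fields **102**, 455 (1995).

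[14] G. Yang, *Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes*, NeurIPS (2019), arXiv:1910.12478.
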